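\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Learning Any VC Class from Adversarial Perturbations\\ of a Single Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial active learning and model extraction build a training set by labeling small perturbations of a few natural examples. We ask how far such labels can replace natural data, and we show that a single natural example is enough. For Gaussian data in $\R^d$, every class of VC dimension $V$ can be learned to excess risk $\eps$, under arbitrary label noise, from labels within distance $\rho$ of one random example. It suffices that $\rho\geq C\sqrt{\log(V/\eps)}$, although the example itself has norm about $\sqrt d$. For $\rho\le\sqrt d$ the number of labels is $(V/\eps)^{O(d/\rho^2)}$, which is polynomial whenever the perturbation is a fixed fraction of the norm. For $V\geq d^2$ we show that both the radius and the exponent are optimal up to constant factors. More generally, any learning algorithm that uses $m$ labels anywhere in the space can be matched within $\eps$ by labels at distance $O(\sqrt{\log(m/\eps)})$ from one example. The upper bound extends to Lipschitz generative models, and a version of it holds for unknown product distributions under Hamming perturbations. The results concern information, not running time.
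\end{abstract}

\section{Introduction}

Labeled natural data are often the scarcest resource in machine learning. A popular substitute is to perturb the few examples at hand and to have the perturbed points labeled, either by an annotator or by a victim model that is being copied \cite{papernot,cloudleak}. Yu, Zeng, Zhang, Lin and Jin \cite{yu} asked for a theoretical foundation for this use of adversarial examples. They modeled the perturbed points as independent draws from a density concentrated along the whole decision boundary, and studied three nonparametric estimators under that density.

This model leaves out the main constraint on an adversarial example, which is that it stays close to the example it came from. In high dimension, the neighborhoods of a few examples carry almost none of the probability mass. A general classifier has no algebraic structure that ties its values there to its values elsewhere. It is therefore unclear why these labels should say anything about a new test point.

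In this paper we show that they say essentially everything. Let the data be standard Gaussian in $\R^d$, and suppose that labels can be obtained only within distance $\rho$ of \emph{one} random example, the seed. We determine the number of labels needed, in the worst case, to learn a class of VC dimension $V$ to excess risk $\eps$:
\begin{equation}\label{eq:summary}
\text{number of labels}=
\begin{cases}
\infty, & \rho\leq c\sqrt{\log(V/\eps)},\\[2pt]
(V/\eps)^{\Theta(d/\rho^2)}, & C\sqrt{\log(V/\eps)}\leq\rho\leq\sqrt d/4.
\end{cases}
\end{equation}
The upper bound (Theorem~\ref{thm:main}) holds for every class and every labeling rule, and its queries are nonadaptive. The lower bounds (Theorem~\ref{thm:lower}) hold for large $d$ when $V\geq d^2$, $\eps\le 1/128$ and $\log(V/\eps)\leq d$. They allow noiseless labels, adaptive queries and as many as $(V/\eps)^c$ seeds.

For example, a ReLU network of any depth with $W$ weights can be extracted to error $\eps$ from its hard labels in a ball of radius $O(\sqrt{\log(W/\eps)})$ around one random input. These labels consist of the label of the seed and the information of which queried points are adversarial examples for it.

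Section~\ref{sec:related} reviews earlier work and defines the problem. Section~\ref{sec:analysis} develops the three tools behind the upper bound. Section~\ref{sec:aal} gives the learner and the main theorem, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Background and Related Work}\label{sec:related}

\subsection{Adversarial Attacks}

Small perturbations change the predictions of trained classifiers \cite{szegedy}. Concentration of measure gives one explanation: a typical point is close to any fixed set of non-negligible probability. Fawzi \textit{et al.} \cite{fawzi} made this argument for smooth images of Gaussians, and Mahloujifar \textit{et al.} \cite{mahloujifar} for general concentrated spaces.

Perturbations are also used to copy models. Papernot \textit{et al.} \cite{papernot} train a substitute network by repeatedly perturbing a small seed set, and CloudLeak \cite{cloudleak} queries the victim on adversarial examples. Asano and Saeed \cite{asano} found that image classifiers can be distilled from strong augmentations of a single image. These works are empirical. Guarantees that a function is determined by its local behavior are known for special classes. A linear model is determined by one gradient, as used by Milli \textit{et al.} \cite{milli}, and a Boolean function of sensitivity $s$ is determined by any Hamming ball of radius $2s$ \cite{gopalan}.

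\subsection{Active Learning}

Ducoffe and Precioso \cite{ducoffe} use adversarial perturbations to choose which points to label. Chandrasekaran \textit{et al.} \cite{chandrasekaran} treat model extraction as active learning with unrestricted queries. Unrestricted queries can be meaningless to a human annotator \cite{baum}, which motivates the study of queries that stay near the data. For halfspaces, the cost of querying only sampled points is studied in \cite{dkm,sharma}. Mansouri \textit{et al.} \cite{mansouri} study a stronger oracle, which supplements each answer with a contrastive example.

The model closest to ours is that of local membership queries, introduced by Awasthi, Feldman and Kanade \cite{afk}. It allows queries near any point of a random training sample of polynomial size. They gave efficient algorithms for sparse polynomials and decision trees. Limitations of the model were proved in \cite{bary,gourdeau}. We shrink the training sample to one point and count labels rather than time. To our knowledge, no earlier result shows that general classes can be learned in this way at the radius, or with the number of labels, given in \eqref{eq:summary}.

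\subsection{Local learners and their theoretical properties}

Let $\mu$ be a distribution on $\R^d$ and let $\eta:\R^d\to[0,1]$ be an arbitrary Borel function. A \emph{query} at $x$ returns an independent label in $\{-1,1\}$ with mean $f(x)=2\eta(x)-1$. A deterministic victim is the case $\eta\in\{0,1\}$. The risk of a classifier $h:\R^d\to\{-1,1\}$ is
\[
\err(h)=\tfrac12\Big(1-\int fh\,d\mu\Big).
\]
A \emph{$\rho$-local learner} receives one seed $X\sim\mu$, drawn after $\eta$ is fixed, and may query only points within distance $\rho$ of $X$. As usual in active learning, it may draw unlabeled samples from $\mu$. We adopt the usual measurability conventions for VC classes. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

The standard tools give a much larger radius than \eqref{eq:summary}. If the victim belongs to a finite class $\calH$ and $\mu$ is Gaussian, concentration and a union bound show that a ball of radius $O(\sqrt{\log(|\calH|/\eps)})$ is likely to refute every hypothesis of risk above $\eps$. This cannot be improved for a learner that merely fits the labels in the ball. Indeed, take affine halfspaces, for which $V=d+1$, and the constant victim $-1$. The halfspace $x\mapsto-\sign\langle X,x\rangle$ has risk $1/2$, yet it agrees with the victim up to distance $\|X\|\approx\sqrt V$ from the seed. The question is whether a better learner can succeed at a radius where very bad hypotheses are still consistent with all available labels. We show that $\sqrt V$ can be replaced by $\sqrt{\log V}$.

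\section{Model Analysis}\label{sec:analysis}

We work under either of two assumptions on the data.
\begin{itemize}
\item[(G)] $\mu$ is the standard Gaussian measure on $\R^d$, and distance is Euclidean.
\item[(P)] $\mu$ is an arbitrary product measure on $\R^d$, unknown to the learner, and the distance between two points is the number of coordinates in which they differ.
\end{itemize}
Radii will be expressed through the function
\[
r(\sigma,\lambda)=
\begin{cases}
\sigma\sqrt d+\sqrt\lambda&\text{under (G)},\\
\sigma d+\lambda/\sigma^2&\text{under (P)},
\end{cases}
\]
where $\sigma\in(0,1/2]$ is the relative size of the perturbation.

The idea of the proof is as follows. A ball centered at a test point reveals the label of that point. Move the center to the seed along a random arc, and let the radius grow at speed $\kappa$. Information is lost only when an informative point leaves the ball, which requires the center to move away from that point faster than $\kappa$. The velocity of the center is independent of its position, so this has probability about $e^{-\kappa^2/2}$. All points together carry at most $K=\log|\calH|$ nats about a hypothesis. Hence $\kappa\approx\sqrt{\log K}$ should suffice.

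Section~\ref{sec:decode} makes this precise. Section~\ref{sec:transfer} applies it in a random space of small dimension, where a ball is covered by few queries. The resulting guarantee holds on average over the seed, and Section~\ref{sec:average} shows how to compute that average from a single seed.

We use the following standard bounds. For a standard Gaussian vector $g\in\R^k$, a standard Gaussian $d\times k$ matrix $\Gamma$ (see \cite{davidson}), a binomial variable $B$ and $t\ge0$,
\begin{equation}\label{eq:tails}
\begin{aligned}
\Pr(\|g\|<\sqrt k/2)&\leq e^{-k/4}, &\qquad \Pr(\|g\|>\sqrt k+t)&\leq e^{-t^2/2},\\
\Pr(\|\Gamma\|_{\mathrm{op}}>\sqrt d+\sqrt k+t)&\leq e^{-t^2/2}, &\qquad \Pr(B>2\E B+t)&\leq e^{-t}.
\end{aligned}
\end{equation}

\subsection{Decoding from a ball}\label{sec:decode}

Let $\calN$ be a finite set and $s:\R^k\to\calN$ a Borel surjection, which we view as a partition of $\R^k$ into cells. Let $\delta_w(u)=\dist(u,s^{-1}(w))$ be the Euclidean distance from $u$ to the cell $w$. For a word $y\in\{-1,1\}^{\calN}$, let $y_S$ be its restriction to $S\subseteq\calN$.

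\begin{thm}\label{thm:decode}
Let $K\geq1$ and $0<\beta\leq1/8$, and put
\[
\lambda=\log(K/\beta),\qquad R=9\sqrt\lambda,\qquad S(u)=\{w\in\calN:\delta_w(u)<R\}.
\]
Let $v,v'$ be independent standard Gaussian vectors in $\R^k$, and let $u=v\cos\alpha+v'\sin\alpha$ for a fixed $\alpha\in(0,\pi]$. For every nonempty code $\calC\subseteq\{-1,1\}^{\calN}$ with $\log|\calC|\leq K$, there is a Borel decoder $D_{\calC}$ with values in $[-1,1]$ such that
\begin{equation}\label{eq:decode}
\E\big[D_{\calC}(u,v,y_{S(u)})\,z_{s(v)}\big]\geq\E\big[y_{s(v)}z_{s(v)}\big]-\beta
\qquad\text{for all }y\in\{-1,1\}^{\calN},\ z\in\calC.
\end{equation}
\end{thm}

The decoder reads $y$ only near $u$. Still, it predicts every codeword at the distant point $v$ almost as well as the symbol of $y$ at $v$ does. The partition and the code are arbitrary, and $R$ depends on neither $k$ nor $|\calN|$. The arc used in the proof is the one from the Maurey--Pisier proof of Gaussian concentration \cite{pisier}.

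\begin{proof}[Proof of Theorem~\ref{thm:decode}]
\emph{Step 1: reduction to a prior.} Each decoder $D$ has a payoff vector, indexed by the finitely many pairs $(y,z)$, with entries $\E[Dz_{s(v)}]-\E[y_{s(v)}z_{s(v)}]$. These vectors form a convex set. Suppose that it misses the open orthant in which all entries exceed $-\beta$. A separating hyperplane then gives a probability distribution on the pairs under which every decoder has average payoff at most $-\beta$. It therefore suffices to fix an arbitrary distribution of $(y,z)$, independent of $(v,v')$, and to find a decoder with average payoff greater than $-\beta$.

\emph{Step 2: the value of a set of labels.} Put $\tau=\beta/2$ and $\psi(m)=\sqrt{m^2+\tau^2}$. Then $|m|\leq\psi(m)\leq|m|+\tau$ and $0\leq\psi''\leq1/\tau$. For $S\subseteq\calN$ and $w\in\calN$, define
\[
m_{S,w}=\E[z_w\mid y_S],\qquad F_w(S)=\E\,\psi(m_{S,w}),\qquad \calI(S)=I(z;y_S),
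\]
where $I$ is mutual information. Note that $\calI(\emptyset)=0$ and $\calI(\calN)\leq K$. We claim that, for all $w$ and all $S\subseteq S'$,
\begin{equation}\label{eq:dominate}
0\leq F_w(S')-F_w(S)\leq\frac{\calI(S')-\calI(S)}{\tau}.
\end{equation}
Since $\E[m_{S',w}\mid y_S]=m_{S,w}$, Taylor's formula places the middle term between $0$ and $\E(m_{S',w}-m_{S,w})^2/(2\tau)$. By Pinsker's inequality, $(m_{S',w}-m_{S,w})^2$ is at most twice the relative entropy of the law of $z$ given $y_{S'}$ with respect to its law given $y_S$. That relative entropy has mean $\calI(S')-\calI(S)$, which proves \eqref{eq:dominate}. What matters is that the upper bound does not depend on $w$.

\emph{Step 3: moving the ball.} Let $\kappa=\sqrt{6\lambda}$ and $u_\theta=v\cos\theta+v'\sin\theta$. For each fixed $\theta$, the vectors $u_\theta$ and $\dot u_\theta=\frac{d}{d\theta}u_\theta$ are independent standard Gaussians. Write $F=F_{s(v)}$, and define
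\[
b_w(\theta)=\min\big\{1,(\delta_w(u_\theta)-\kappa\theta)_+\big\},\qquad
U(\theta)=\int_0^1F\big(\{w:b_w(\theta)\leq q\}\big)\,dq.
\]
For fixed $(v,v')$ each $b_w$ is Lipschitz in $\theta$. So is $U$, because $F$ takes values in $[\tau,1+\tau]$ and hence $|U(\theta)-U(\theta')|\leq\sum_w|b_w(\theta)-b_w(\theta')|$.

List the cells as $w_1,w_2,\dots$ in increasing order of $\delta_w(u_\theta)$, breaking ties by a fixed rule, and let $S_j=\{w_1,\dots,w_j\}$. This order is a function of $u_\theta$ alone. The numbers $b_{w_j}(\theta)$ are nondecreasing in $j$, so
\begin{equation}\label{eq:layers}
U(\theta)=F(\emptyset)+\sum_j\big(1-b_{w_j}(\theta)\big)\big(F(S_j)-F(S_{j-1})\big).
\end{equation}
Two Lipschitz functions that agree on a measurable set have the same derivative almost everywhere on it. There are finitely many orders, so for almost every $\theta$ we may differentiate \eqref{eq:layers} with the order held fixed. By the theorems of Rademacher and Fubini, almost surely all the functions $\delta_w$ are differentiable at $u_\theta$ for almost every $\theta$. Thus $b_w'(\theta)\leq(\langle\nabla\delta_w(u_\theta),\dot u_\theta\rangle-\kappa)_+$ almost everywhere, and \eqref{eq:dominate} gives
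\[
U'(\theta)\geq-\frac1\tau\sum_j\big(\langle\nabla\delta_{w_j}(u_\theta),\dot u_\theta\rangle-\kappa\big)_+\big(\calI(S_j)-\calI(S_{j-1})\big).
\]
On the right, everything except $\dot u_\theta$ is a function of $u_\theta$. Given $u_\theta$, each inner product is a centered Gaussian of variance at most $1$, so each positive part has mean at most $e^{-\kappa^2/2}/\sqrt{2\pi}$. The increments of $\calI$ are nonnegative and sum to at most $K$. Integrating over $\theta\in[0,\alpha]$ and using $e^{-\kappa^2/2}=(\beta/K)^3$, we obtain
\begin{equation}\label{eq:loss}
\E U(\alpha)-\E U(0)\geq-\frac{\pi K}{\tau}\cdot\frac{(\beta/K)^3}{\sqrt{2\pi}}=-\frac{\sqrt{2\pi}\,\beta^2}{K^2}>-\frac\beta2.
\end{equation}

\emph{Step 4: the two endpoints.} At $\theta=0$ we have $b_{s(v)}(0)=0$, so $U(0)\geq F(\{s(v)\})$. Also $F_w(\{w\})\geq\E|\E[z_w\mid y_w]|\geq\E[y_wz_w]$ for every $w$. Hence $\E U(0)\geq\E[y_{s(v)}z_{s(v)}]$.

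At $\theta=\alpha$, the inequality $b_w(\alpha)<1$ implies $\delta_w(u)<1+\pi\kappa<R$, where we used $\lambda\geq\log8$. Hence $U(\alpha)\leq F(S(u))$. By \eqref{eq:loss}, the decoder $D=\sign m_{S(u),s(v)}$ satisfies
\[
\E[Dz_{s(v)}]=\E|m_{S(u),s(v)}|\geq\E U(\alpha)-\tau>\E[y_{s(v)}z_{s(v)}]-\beta.
\]
This is what Step 1 required.
\end{proof}

\subsection{Label transfer}\label{sec:transfer}

We now use queries near one point to produce a substitute for the label of an independent point.

\begin{thm}\label{thm:transfer}
Assume \textup{(G)} or \textup{(P)}. Let $K,\beta,\lambda$ be as in Theorem~\ref{thm:decode}, let $\sigma\in(0,1/2]$, and let $\calH_0$ be a finite class with $\log(2|\calH_0|)\leq K$. There is a randomized procedure $T(x,x')$ with values in $[-1,1]$ that makes at most $e^{C\lambda/\sigma^2}$ nonadaptive queries, all within distance $Cr(\sigma,\lambda)$ of $x$, and has the following property. For every $\eta$, every $h\in\calH_0$ and independent $X,X'\sim\mu$,
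\[
\Big|\E\big[T(X,X')h(X')\big]-\int fh\,d\mu\Big|\leq2\beta.
\]
\end{thm}

If the victim lies in $\calH_0$, a random sign with mean $T(X,X')$ is thus the correct label of $X'$ with probability at least $1-\beta$. The proof passes a random sphere of dimension $O(\lambda/\sigma^2)$ through the two points. This resembles the local correction of polynomials along random lines \cite{beaver}, with Theorem~\ref{thm:decode} in the place of interpolation. Under (P) we combine it with random hyperplane rounding \cite{gw}.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $R=9\sqrt\lambda$ and $k=\lceil16R^2/\sigma^2\rceil$. Write $\bar p=p/\|p\|$ for $p\neq0$. Let $\calN$ be a maximal $\sigma$-separated subset of the unit sphere of $\R^k$. Let $s(p)$ be the point of $\calN$ nearest to $\bar p$, with ties and $s(0)$ settled by a fixed rule. Then $\|s(p)-\bar p\|\leq\sigma$ for $p\ne0$.

Draw $(u,v)$ as in Theorem~\ref{thm:decode}, with $\alpha=\pi/2$ under (G) and $\alpha=\pi$ under (P), and put $w_0=s(v)$. Except with probability $e^{-k/4}$ we have $\|u\|\geq\sqrt k/2\geq2R/\sigma$. On this event,
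\begin{equation}\label{eq:angle}
\|\bar p-\bar u\|\leq\frac{2\|p-u\|}{\|u\|}\leq\sigma\qquad\text{whenever }\|p-u\|\leq R.
\end{equation}
So every $w\in S(u)$ is within $2\sigma$ of $\bar u$, and a comparison of volumes gives $|S(u)|\leq5^k$.

Next we construct a random map $\Gamma:\calN\to\R^d$ from $x,x',u,v$ and fresh randomness. When $(x,x')=(X,X')$, it will have three properties:
\begin{enumerate}
\item[(i)] $\Gamma(w_0)=X'$;
\item[(ii)] $\Gamma$ is independent of $(u,v)$;
\item[(iii)] with probability at least $1-\beta$, we have $|S(u)|\leq5^k$ and all the points $\Gamma(w)$, $w\in S(u)$, are within $Cr(\sigma,\lambda)$ of $X$.
\end{enumerate}

\emph{Construction under \textup{(G)}.} Here $u$ and $v$ are independent. Let $a$ be the unit vector in the direction of $u-\langle u,w_0\rangle w_0$. With a fresh standard Gaussian $d\times k$ matrix $\Gamma_0$, define the linear map
\[
\Gamma=xa^{\top}+x'w_0^{\top}+\Gamma_0(\mathrm{Id}-aa^{\top}-w_0w_0^{\top}).
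\]
The vectors $a,w_0$ are orthonormal, so $\Gamma a=X$ and $\Gamma w_0=X'$. For the same reason $\Gamma$ is a standard Gaussian matrix conditionally on $(u,v)$. This proves (i) and (ii).

Except with probability $2e^{-R^2/2}+e^{-k/2}$, we have $|\langle u,w_0\rangle|\leq R$ and $\|\Gamma\|_{\mathrm{op}}\leq\sqrt d+2\sqrt k$. Then \eqref{eq:angle} gives $\|a-\bar u\|\leq\sigma$, and every $w\in S(u)$ satisfies
\[
\|\Gamma w-X\|\leq\|\Gamma\|_{\mathrm{op}}\|w-a\|\leq3\sigma(\sqrt d+2\sqrt k)\leq Cr(\sigma,\lambda).
\]

\emph{Construction under \textup{(P)}.} Here $u=-v$. Put $a=-w_0$, so that $\|a-\bar u\|\leq\sigma$. Draw fresh standard Gaussian vectors $g_1,\dots,g_d\in\R^k$. Let $(\xi_i^+,\xi_i^-)$ equal $(x_i',x_i)$ if $\langle g_i,w_0\rangle>0$, and $(x_i,x_i')$ otherwise. Define
\[
\Gamma(w)_i=\xi_i^{\,\sign\langle g_i,w\rangle},\qquad i=1,\dots,d.
\]
Property (i) is immediate. Exchanging a fixed set of coordinates between $X$ and $X'$ preserves their joint law. So $(\xi^+,\xi^-)$ has law $\mu\otimes\mu$ conditionally on $v,g_1,\dots,g_d$, and (ii) follows.

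The point $\Gamma(w)$ can differ from $X$ in coordinate $i$ only if the hyperplane orthogonal to $g_i$ separates $w$ from $a$. Given $v$, these events are independent over $i$. Each has probability equal to the angle between $w$ and $a$ divided by $\pi$, which is at most $\|w-a\|/2$. When \eqref{eq:angle} holds, this is at most $3\sigma/2$ for $w\in S(u)$. By \eqref{eq:tails}, all these points $\Gamma(w)$ are then within $3\sigma d+2k\leq Cr(\sigma,\lambda)$ of $X$, except with probability $5^ke^{-2k}\leq e^{-k/4}$.

In both cases the exceptional events have total probability at most $2e^{-k/4}+2e^{-R^2/2}\leq\beta$. This proves (iii).

\emph{The procedure.} Form the code
\[
\calC=\big\{\pm\big(h(\Gamma(w))\big)_{w\in\calN}:h\in\calH_0\big\},
\]
which needs no labels and satisfies $\log|\calC|\leq K$. If $|S(u)|>5^k$, or if some $\Gamma(w)$ with $w\in S(u)$ is farther than $Cr(\sigma,\lambda)$ from $x$, return $0$. Otherwise query these points, call the answers $y_{S(u)}$, and return $D_{\calC}(u,v,y_{S(u)})$.

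For the analysis, imagine that an answer $y_w$ is drawn at $\Gamma(w)$ for every $w\in\calN$. By (ii), the pair $(\Gamma,y)$ is independent of $(u,v)$. Condition on it, and apply \eqref{eq:decode} to the codeword of $h$ and to its negative. Averaging and using (i), we get
\[
\big|\E[D_{\calC}(u,v,y_{S(u)})\,h(X')]-\E[y_{w_0}h(X')]\big|\leq\beta.
\]
Since $y_{w_0}$ is a label of $X'$, the second expectation is $\int fh\,d\mu$. By (iii), replacing the decoder's output with $T$ changes the first expectation by at most $\beta$.
\end{proof}

\subsection{Averaging over seeds}\label{sec:average}

For $t\in[0,1]$, we form a \emph{$t$-correlated copy} $x^t$ of $x$ from a fresh unlabeled sample $X''\sim\mu$. Under (G), let $x^t=tx+\sqrt{1-t^2}X''$. Under (P), keep each coordinate of $x$ independently with probability $t$, and take the others from $X''$. Write $P_tg(x)=\E g(x^t)$. In both cases $L^2(\mu)$ is an orthogonal sum of subspaces indexed by $j\geq0$, where $j=0$ gives the constants and $P_t$ acts on the $j$th subspace as multiplication by $t^j$. These are the Hermite and Efron--Stein decompositions \cite[Chapters 8 and 11]{odonnell}.

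\begin{thm}\label{thm:average}
For $\sigma\in(0,1/2]$ and $\beta\in(0,1/8]$, there is a signed measure $\nu$ on $Q=[1-\sigma^2,1]$, depending only on $\sigma$ and $\beta$, with total variation $\|\nu\|\leq\beta^{-4/\sigma^2}$ and
\[
\Big\|\int_QP_tg\,d\nu(t)-\int g\,d\mu\Big\|_{L^2(\mu)}\leq\beta\|g\|_{L^2(\mu)}\qquad\text{for all }g\in L^2(\mu).
\]
\end{thm}

A signed average over nearby copies of one seed thus imitates an average over independent seeds. This kind of extrapolation is known from the work of Borwein, Erd\'elyi and K\'os \cite{bek}, and Moitra and Saks \cite{moitra} used a similar duality argument for population recovery. We include the short proof.

\begin{proof}[Proof of Theorem~\ref{thm:average}]
By the orthogonal decomposition, it suffices to arrange that
\begin{equation}\label{eq:moments}
\Big|\int_Qt^j\,d\nu(t)-\mathbf 1_{j=0}\Big|\leq\beta\qquad\text{for all integers }j\geq0.
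\end{equation}
For a real polynomial $p$, let $\|p\|_Q$ be the maximum of $|p|$ on $Q$. Let $\|p\|_1$ be the sum of the absolute values of its coefficients, which bounds $|p|$ on the unit disk.

Put $q=1-\sigma^2$. The map $\zeta\mapsto\sqrt{(\zeta-q)/(1-q\zeta)}$ sends the disk slit along $Q$ conformally onto the upper half-disk. It sends the slit to the diameter and $0$ to $i\sqrt q$. The harmonic measure of the diameter at a point is $2\vartheta/\pi-1$, where $\vartheta$ is the angle that the diameter subtends there. So the harmonic measure of $Q$ at $0$ is
\[
1-\frac4\pi\arctan\sqrt q\geq\frac2\pi(1-\sqrt q)\geq\frac{\sigma^2}4=:\omega.
\]
Since $\log|p|$ is subharmonic and $\|p\|_Q\leq\|p\|_1$, we get $|p(0)|\leq\|p\|_Q^{\omega}\|p\|_1^{1-\omega}$. Distinguishing whether or not $\|p\|_Q\leq\beta^{1/\omega}\|p\|_1$, we conclude that
\[
|p(0)|\leq\beta^{-1/\omega}\|p\|_Q+\beta\|p\|_1.
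\]
Embed the polynomials in $C(Q)\oplus\ell_1$ through their values and their coefficients, and norm this space by the right side. The Hahn--Banach and Riesz theorems give a signed measure with $\|\nu\|\leq\beta^{-1/\omega}$ and numbers $|e_j|\leq\beta$ such that $p(0)=\int p\,d\nu+\sum_jp_je_j$ for every $p(t)=\sum_jp_jt^j$. Taking $p(t)=t^j$ gives \eqref{eq:moments}.
\end{proof}

\section{Adversarial Active Learning}\label{sec:aal}

Fix a class $\calH$ of VC dimension at most $V$, where $V\geq1$, and parameters $\eps,\sigma\in(0,1/2]$. Given the seed $X$, the learner takes three steps.

\begin{enumerate}
\item[1)] \textbf{Discretize.} Draw $m=\lceil CV/\eps^2\rceil$ unlabeled points. Let $\calH_0\subseteq\calH$ contain one hypothesis for each way in which $\calH$ labels them. Put $K=1+V\log(m+1)$ and $\beta=\eps/10$. By Sauer's lemma, $\log(2|\calH_0|)\leq K$.

\item[2)] \textbf{Generate.} Take $T$ from Theorem~\ref{thm:transfer} and $\nu$ from Theorem~\ref{thm:average}. Put $A=\|\nu\|$, $\chi=d\nu/d|\nu|\in\{-1,1\}$ and $N=\lceil2KA^2/\beta^2\rceil$. Independently for $i=1,\dots,N$, draw $t_i\sim|\nu|/A$, a $t_i$-correlated copy $X_i$ of $X$, and an unlabeled point $X_i'\sim\mu$. Give $X_i'$ the synthetic label
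\[
\tilde y_i=A\,\chi(t_i)\,T(X_i,X_i').
\]

\item[3)] \textbf{Retrain.} Output an $\hat h\in\calH_0$ that maximizes $\hat L(h)=\frac1N\sum_{i=1}^N\tilde y_ih(X_i')$.
\end{enumerate}
There is one safeguard. If some $X_i$ is farther than $Cr(\sigma,\lambda)$ from $X$, where $\lambda=\log(K/\beta)$, the learner makes no queries and outputs any member of $\calH_0$.

\begin{thm}\label{thm:main}
Assume \textup{(G)} or \textup{(P)}, and let $\Lambda=\log(V/\eps)$. The learner above is $Cr(\sigma,\Lambda)$-local and makes at most $(V/\eps)^{C/\sigma^2}$ nonadaptive queries. For every $\eta$,
\[
\E\,\err(\hat h)\leq\inf_{h\in\calH}\err(h)+\eps.
\]
In particular, this guarantee is attained by a $\rho$-local learner that uses
\begin{itemize}
\item $(V/\eps)^{Cd/\rho^2}$ labels under \textup{(G)}, for any $C\sqrt\Lambda\leq\rho\leq\sqrt d$;
\item $(V/\eps)^{Cd^2/\rho^2}$ labels under \textup{(P)}, for any $Cd^{2/3}\Lambda^{1/3}\leq\rho\leq d$.
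\end{itemize}
\end{thm}

No smoothness or margin condition is imposed on $\eta$, and the Bayes classifier need not lie in $\calH$. For fixed $\sigma$, the number of labels is polynomial in $V/\eps$ and independent of $d$. By Markov's inequality, running the learner with $\eps\delta$ in place of $\eps$ gives excess risk at most $\eps$ with probability $1-\delta$. A ReLU architecture with $W$ weights has VC dimension $O(W^2\log W)$ at any depth \cite{bartlett}, which gives the statement about networks in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sets $\{h\neq h'\}$ with $h,h'\in\calH$ form a class of VC dimension $O(V)$. By the VC uniform law of large numbers \cite[Section 8.3]{vershynin}, the expected largest gap between their empirical and true probabilities is $O(\sqrt{V/m})$. This is at most $\eps/2$ for a suitable constant in the definition of $m$. Every $h\in\calH$ agrees with some member of $\calH_0$ on the sample, so
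\[
\E\min_{h\in\calH_0}\err(h)\leq\inf_{h\in\calH}\err(h)+\eps/2.
\]
From now on we condition on $\calH_0$, and at first we ignore the safeguard.

Let $g(x,x')\in[-1,1]$ be the mean of $T(x,x')$ over its own randomness and the answers to its queries. Define
\[
\bar g(x')=\int g(x,x')\,d\mu(x),\qquad
\tilde g(x,x')=\int_Q\big(P_tg(\cdot,x')\big)(x)\,d\nu(t),\qquad L(h)=\int fh\,d\mu.
\]
Given $X$, the terms of $\hat L(h)$ are independent, lie in $[-A,A]$, and have mean $\int\tilde g(X,\cdot)h\,d\mu$. Hoeffding's lemma and the usual bound on a maximum of sub-Gaussian variables give
\[
\E\max_{h\in\calH_0}\Big|\hat L(h)-\int\tilde g(X,\cdot)h\,d\mu\Big|\leq A\sqrt{2K/N}\leq\beta.
\]
Theorem~\ref{thm:average}, applied to $g(\cdot,x')$ for each $x'$, gives
\[
\E\max_{h\in\calH_0}\Big|\int\big(\tilde g(X,\cdot)-\bar g\big)h\,d\mu\Big|\leq\|\tilde g-\bar g\|_{L^2(\mu\otimes\mu)}\leq\beta.
\]
Theorem~\ref{thm:transfer} gives $|\int\bar gh\,d\mu-L(h)|\leq2\beta$ for every $h\in\calH_0$. Together these bounds yield $\E\max_{h\in\calH_0}|\hat L(h)-L(h)|\leq4\beta$. Since $\err=(1-L)/2$, the expected excess risk of $\hat h$ over the best member of $\calH_0$ is at most $4\beta$.

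We turn to the safeguard. The bound on $A$ gives $\log(N/\beta)\leq C\lambda/\sigma^2$. Under (G) and given $t_i$, the vector $X_i-X$ is a centered Gaussian with covariance $2(1-t_i)\mathrm{Id}$. Under (P), the number of resampled coordinates is binomial with mean at most $\sigma^2d$. By \eqref{eq:tails}, with probability at least $1-\beta$ every $X_i$ is within
\[
\sqrt2\,\sigma\big(\sqrt d+\sqrt{2\log(N/\beta)}\big)\quad\text{under (G)},\qquad 2\sigma^2d+\log(N/\beta)\quad\text{under (P)}
\]
of $X$. Both quantities are at most $Cr(\sigma,\lambda)$. So the safeguard adds at most $\beta$ to the expected risk, and the total excess is at most $\eps/2+5\beta=\eps$.

By the triangle inequality, every query is within $Cr(\sigma,\lambda)$ of $X$. There are at most $Ne^{C\lambda/\sigma^2}$ queries, and their locations do not depend on any answer. Since $\lambda\leq C\Lambda$, this proves the first assertion. The two special cases follow by taking $\sigma=c\rho/\sqrt d$ and $\sigma=c\rho/d$, respectively.
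\end{proof}

The theorem also applies to methods that come with no hypothesis class, such as the $k$-nearest neighbor and kernel classifiers considered in \cite{yu}.

\begin{cor}\label{cor:simulate}
Assume \textup{(G)} or \textup{(P)}, and let $\eps,\sigma\in(0,1/2]$. Let $\mathcal A$ be any randomized algorithm that draws unlabeled samples, makes at most $m\geq1$ adaptive queries anywhere in $\R^d$, and outputs a classifier. There is a $Cr(\sigma,\log(m/\eps))$-local learner with at most $(m/\eps)^{C/\sigma^2}$ nonadaptive queries whose expected risk exceeds that of $\mathcal A$ by at most $\eps$, for every $\eta$.
\end{cor}

\begin{proof}
Draw the random bits and the unlabeled samples of $\mathcal A$ in advance. Its output is then a function of at most $m$ binary answers. So it lies in a known class of at most $2^m$ classifiers, which has VC dimension at most $m$. The best member of this class is at least as good as the output of $\mathcal A$. Apply Theorem~\ref{thm:main} to the class.
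\end{proof}

The Gaussian assumption can be replaced by the kind of generative assumption under which Fawzi \textit{et al.} \cite{fawzi} showed that adversarial examples are unavoidable.

\begin{cor}\label{cor:generator}
Let $\mu$ be the image of the standard Gaussian measure on $\R^d$ under a known $L$-Lipschitz map $G$ into a Euclidean space. Then the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:simulate} under \textup{(G)} hold for $\mu$, with the radius multiplied by $L$.
\end{cor}

This covers the uniform distribution on a cube and, by Caffarelli's contraction theorem \cite{caffarelli}, every strongly log-concave distribution.

\begin{proof}[Proof of Corollary~\ref{cor:generator}]
Given the seed $X$, draw $\xi$ from the conditional law of a standard Gaussian vector given $G(\xi)=X$. Then $\xi$ is standard Gaussian. Run the Gaussian learner with seed $\xi$, class $\{h\circ G:h\in\calH\}$ and regression function $\eta\circ G$, answering a query $\xi'$ by querying $G(\xi')$. Risks are unchanged, the VC dimension does not increase, and $\|G(\xi')-X\|\leq L\|\xi'-\xi\|$.
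\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that Theorem~\ref{thm:main} is optimal under (G). Let $\calH_J$ consist of the classifiers whose positive set is a union of at most $J$ cones of the form $\{x:\langle a,x\rangle\geq t\|x\|\}$. Each cone is a halfspace in the features $(x,\|x\|)$, so $\calH_J$ has VC dimension $O(dJ\log(2J))$ \cite{blumer}.

\begin{thm}\label{thm:lower}
Assume \textup{(G)}. Let $0<\eps\leq1/128$, $\ell=\log(J/(2\eps))\leq d$ and $0<\rho\leq\sqrt d/4$. Consider a learner that receives $n\leq e^{\ell/256}/32$ independent seeds, makes at most $M$ adaptive queries, each within distance $\rho$ of some seed, and outputs an arbitrary classifier. If its expected risk is at most $\eps$ for every deterministic victim in $\calH_J$, then
\[
\rho\geq\sqrt{\ell/512}\qquad\text{and}\qquad M\geq\frac1{16}\exp\Big(\frac{\ell d}{1024\rho^2}\Big).
\]
\end{thm}

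To compare this with Theorem~\ref{thm:main}, let $d$ be large, $V\geq d^2$ and $J=\lfloor V^{1/3}\rfloor$. Then $\calH_J$ has VC dimension at most $V$, and $\Lambda/4\leq\ell\leq\Lambda$. This gives the lower bounds in \eqref{eq:summary}. In particular, the order of the radius and of the exponent is the same with $(V/\eps)^c$ seeds as with one.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a$ be uniform on the unit sphere of $\R^d$, and let $\zeta$ be its first coordinate. Recall that $\Pr(\zeta\geq b)\leq e^{-db^2/2}$ for $b\geq0$ \cite{ball}. Put $p=2\eps/J=e^{-\ell}\leq1/64$, and choose $t\in(0,1)$ with $\Pr(\zeta\geq t)=p$. We first check that
\begin{equation}\label{eq:cap}
dt^2\geq\ell/8.
\end{equation}
For $t>1/2$ this follows from $\ell\leq d$. For $t\leq1/2$, write $a=g/\|g\|$ with $g$ standard Gaussian. The independent events $g_1\geq2t\sqrt d$ and $\sum_{i>1}g_i^2\leq2d$ together imply $\zeta\geq t$. The first has probability at least $\frac14e^{-4dt^2}$ and the second at least $\frac12$. Hence $4dt^2\geq\ell-\log8\geq\ell/2$, which proves \eqref{eq:cap}.

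Draw independent uniform unit vectors $a_1,\dots,a_J$, and let $C_j=\{x:\langle a_j,x\rangle\geq t\|x\|\}$. Then $\mu(C_j)=p$, and $\Pr(x\in C_j)=p$ for every $x\neq0$. Put $Z=\bigcup_iC_i$ and $Z_j=\bigcup_{i\neq j}C_i$. Run the learner on the victims with positive sets $Z$ and $Z_j$, using the same seeds and the same randomness. Call the positive sets of its outputs $\hat Z$ and $\hat Z_j$. The run on $Z_j$ is independent of $a_j$. Let $E_j$ be the event that one of its queries lies in $C_j$. Outside $E_j$ the two runs coincide, so $\hat Z=\hat Z_j$.

Suppose that one of the two conclusions fails. We claim that $\Pr(E_j)\leq1/8$. Except with probability $ne^{-d/4}\leq1/32$, all seeds have norm at least $\sqrt d/2\geq2\rho$. On this event, consider a query $x+\Delta\in C_j$, where $x$ is a seed and $\|\Delta\|\leq\rho$. It satisfies $\langle a_j,x+\Delta\rangle\geq t\|x\|/2$, so
\[
\langle a_j,x\rangle\geq t\|x\|/4\qquad\text{or}\qquad\langle a_j,\Delta\rangle\geq t\sqrt d/8\geq\sqrt{\ell/512}.
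\]
By \eqref{eq:cap}, the first alternative holds for some seed with probability at most $ne^{-\ell/256}\leq1/32$. The second is impossible if $\rho<\sqrt{\ell/512}$. In any case it holds for some query with probability at most $M\exp(-\ell d/(1024\rho^2))$, which is below $1/16$ if the bound on $M$ fails. This proves the claim.

Since $\mu(Z)\leq2\eps$ and the expected risk is at most $\eps$, we have $\E\mu(\hat Z)\leq3\eps$. Hence $\E\mu(Z_j\cup\hat Z_j)\leq5\eps+1/8$. The set $Z_j\cup\hat Z_j$ is independent of $C_j$, so
\[
\E\mu\big(C_j\setminus(Z_j\cup\hat Z)\big)\geq\E\mu\big(C_j\setminus(Z_j\cup\hat Z_j)\big)-p\Pr(E_j)\geq p\Big(1-5\eps-\frac14\Big)>\frac p2.
\]
The sets $C_j\setminus(Z_j\cup\hat Z)$ are disjoint subsets of $Z\setminus\hat Z$. Summing over $j$, the expected risk on the random victim exceeds $Jp/2=\eps$. This is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

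Labeled perturbations can replace natural labeled data for every class of finite VC dimension. For Gaussian data, one seed and a radius of order $\sqrt{\log(V/\eps)}$ suffice, and the worst-case price of staying within radius $\rho$ is $(V/\eps)^{\Theta(d/\rho^2)}$ labels. Confining an attacker to a small neighborhood of one typical input therefore does not hide a model from it, if its computation is unrestricted.

Three questions remain open. Our decoder comes from a minimax argument, and we do not know for which classes it can be made efficient. We have not shown that the radius or the exponent is optimal for Hamming perturbations. Finally, Corollary~\ref{cor:generator} uses knowledge of the generator, and it would be useful to replace that knowledge by unlabeled samples, as we did for product distributions.

\begin{thebibliography}{99}\small

\bibitem{asano} Y.~M. Asano and A.~Saeed. The augmented image prior: Distilling 1000 classes by extrapolating from a single image. In \emph{ICLR}, 2023.

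\bibitem{afk} P.~Awasthi, V.~Feldman, and V.~Kanade. Learning using local membership queries. In \emph{COLT}, 2013. arXiv:1211.0996.

\bibitem{ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem{bartlett} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.

\bibitem{bary} G.~Bary-Weisberg, A.~Daniely, and S.~Shalev-Shwartz. Distribution free learning with local queries. In \emph{ALT}, 2020. arXiv:1603.03714.

\bibitem{baum} E.~B. Baum and K.~Lang. Query learning can work poorly when a human oracle is used. In \emph{IJCNN}, 1992.

\bibitem{beaver} D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. In \emph{STACS}, 1990.

\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.

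\bibitem{bek} P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.}, 79, 1999.

\bibitem{caffarelli} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.

\bibitem{chandrasekaran} V.~Chandrasekaran, K.~Chaudhuri, I.~Giacomelli, S.~Jha, and S.~Yan. Exploring connections between active learning and model extraction. In \emph{USENIX Security}, 2020.

\bibitem{davidson} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem{dkm} I.~Diakonikolas, D.~M. Kane, and M.~Ma. Active learning of general halfspaces: Label queries vs membership queries. In \emph{NeurIPS}, 2024.

\bibitem{ducoffe} M.~Ducoffe and F.~Precioso. Adversarial active learning for deep networks: a margin based approach. arXiv:1802.09841, 2018.

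\bibitem{fawzi} A.~Fawzi, H.~Fawzi, and O.~Fawzi. Adversarial vulnerability for any classifier. In \emph{NeurIPS}, 2018.

\bibitem{gw} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 42, 1995.

\bibitem{gopalan} P.~Gopalan, N.~Nisan, R.~A. Servedio, K.~Talwar, and A.~Wigderson. Smooth Boolean functions are easy: Efficient algorithms for low-sensitivity functions. In \emph{ITCS}, 2016.

\bibitem{gourdeau} P.~Gourdeau, V.~Kanade, M.~Kwiatkowska, and J.~Worrell. When are local queries useful for robust learning? In \emph{NeurIPS}, 2022. arXiv:2210.06089.

\bibitem{mahloujifar} S.~Mahloujifar, D.~I. Diochnos, and M.~Mahmoody. The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. In \emph{AAAI}, 2019.

\bibitem{mansouri} F.~Mansouri et al. Formal models of active learning from contrastive examples. arXiv:2506.15893, 2025.

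\bibitem{milli} S.~Milli, L.~Schmidt, A.~D. Dragan, and M.~Hardt. Model reconstruction from model explanations. In \emph{FAT*}, 2019.

\bibitem{moitra} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. In \emph{FOCS}, 2013.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{papernot} N.~Papernot, P.~McDaniel, I.~Goodfellow, S.~Jha, Z.~B. Celik, and A.~Swami. Practical black-box attacks against machine learning. In \emph{ASIA CCS}, 2017.

\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

\bibitem{sharma} D.~Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

\bibitem{szegedy} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus. Intriguing properties of neural networks. In \emph{ICLR}, 2014.

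\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{cloudleak} H.~Yu, K.~Yang, T.~Zhang, Y.-Y. Tsai, T.-Y. Ho, and Y.~Jin. CloudLeak: Large-scale deep learning models stealing through adversarial examples. In \emph{NDSS}, 2020.

\bibitem{yu} H.~Yu, S.~Zeng, T.~Zhang, I.-C. Lin, and Y.~Jin. Exploring adversarial examples for efficient active learning in machine learning classifiers. arXiv:2109.10770, 2021.

\end{thebibliography}

\end{document}
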